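# Integer program with bounded minors and bounded degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an integral $m\times n$ matrix of rank $n$ whose $n\times n$ minors are at most $\Delta$ in absolute value, and let $b$ be integral. Suppose that no point of $\mathbb R^n$, feasible or not, lies on more than $n+k$ of the hyperplanes $A_ix=b_i$. We solve the integer program $\max\{cx: Ax\le b\}$ in time $g(\Delta,k)$ times a fixed polynomial in the input size. In particular, Shevchenko's conjecture on bounded minors holds, for every $\Delta$, for nondegenerate systems ($k=0$). Under the same assumption, if the integer program is feasible, then every optimal vertex of the relaxation shares a face with an integer optimum. The dimension of this face and the distance between the two points are bounded in terms of $\Delta$ and $k$ alone. Without a bound on the degeneracy, the statement on faces fails for $\Delta=3$, and time $g(\Delta)$ times a fixed polynomial is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$.

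*Key words:* bounded minors; degeneracy; integer vertex; proximity; fixed-parameter algorithm.

---

Throughout, $A\in\mathbb Z^{m\times n}$ is *$\Delta$-modular*: it has rank $n$, and its $n\times n$ minors are at most $\Delta$ in absolute value. Row $i$ of $A$ is $A_i$, the submatrix formed by a set $W$ of rows is $A_W$, and $\|\cdot\|$ is the maximum norm. For $b\in\mathbb Z^m$ we write
$$M=\{x\in\mathbb R^n: Ax\le b\},\qquad M_Z=\mathrm{conv}(M\cap\mathbb Z^n),\qquad I(x)=\{i: A_ix=b_i\}.$$
The system $Ax\le b$ has *degeneracy at most $k$* if $|I(x)|\le n+k$ for all $x\in\mathbb R^n$. Degeneracy $0$ means that every basic solution is nondegenerate. For a given $A$, this holds for all $b$ outside finitely many hyperplanes.

Shevchenko [3] conjectured that $\max\{cx: x\in M_Z\}$ can be found in polynomial time for each fixed $\Delta$. For $\Delta=2$, Veselov and Chirkov [1] proved that a full-dimensional $M$ contains an integer point and that an integer optimum lies on an edge through the optimal vertex of $M$. They solved the program when all $n\times n$ minors are nonzero. Artmann, Weismantel and Zenklusen [2] removed this last assumption. The conjecture is open for every $\Delta\ge3$ (see [4]).

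The known polynomial cases mostly restrict the matrix. They include matrices with no zero $n\times n$ minor [5], matrices with two nonzero entries per row [6], and bounds on the variables together with a fixed number of other constraints [8]. Feasibility can be decided in randomized polynomial time when all $n\times n$ minors lie in $\{0,\pm\Delta\}$ and $\Delta\le4$ [7]. Gomory's group relaxation [9] allows any matrix, but it is guaranteed to be exact only when the nonbasic inequalities have large slack. The distance between linear and integer optima is at most $n\Delta$ [10]. This was improved by a constant factor in [11], and bounds independent of $n$ are known for special sets of minors [11,16].

We allow every $\Delta$-modular matrix and any number of inequalities with small slack, and we restrict only the degeneracy. This covers bounds $l\le x\le l'$ with $l<l'$ together with $k$ further inequalities. It also covers the nonzero-minor cases of [1] and [5], since there $m-n$ is bounded in terms of $\Delta$ [5]. The main results are Theorems 5, 6 and 8. We do not settle the conjecture for systems of unbounded degeneracy.

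We need three known facts. Let $W$ be a set of rows of rank $n$. A *$W$-circuit* is a primitive integer vector on which $n-1$ independent rows of $W$ vanish. If $W$ consists of all rows, we simply say *circuit*.

(a) Every circuit $h$ satisfies $\|Ah\|\le\Delta$. Every $x\in\mathbb R^n$ is a positive combination of $W$-circuits $h$ such that, for each $i\in W$, the number $A_ih$ is zero or has the sign of $A_ix$ (see [10], or [12], Chapter 17).

(b) Let $V$ be a subspace defined by equations $A_ix=0$. Then the restriction of $A$ to $V$, written in a basis of $V\cap\mathbb Z^n$, is $\Delta$-modular. To see this, bring a maximal independent set of these equations to Hermite normal form.

(c) A $\Delta$-modular matrix of rank $q$ has at most $\Delta^2q(q+1)/2$ nonzero rows that are distinct up to sign [13].

The first lemma and the idea of its proof are due to Kuhlmann and Weismantel [14].

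**Lemma 1** *If $z$ is a vertex of $M_Z$, then $\mathrm{rank}\,A_{I(z)}>n-\Delta^2$.*

**Proof.** Let $A'$ be the restriction of $A$ to $\{x:A_{I(z)}x=0\}$, as in (b). Suppose that it has $e\ge\Delta^2$ columns. We find a nonzero $h\in\mathbb Z^e$ with $\|A'h\|\le1$. Moving from $z$ by $h$ or by $-h$ then gives integer points of $M$, which is a contradiction.

Choose an $e\times e$ submatrix $H$ of $A'$ with $D=|\det H|$ largest. All minors of $T'=A'H^{-1}$ are at most $1$ in absolute value. The columns of $H^{-1}$ lie in at most $D$ classes modulo $\mathbb Z^e$, so some $D$ of them, say $r_1,\dots,r_D$, are congruent. If $\|A'(r_i-r_j)\|\le1$ for some $i\ne j$, we are done.

Otherwise, for each pair $i<j\le D$, some row of $T'$ has the entries $\pm(1,-1)$ in columns $i,j$. The $2\times2$ minors now give $|a_i+a_j|\le1$ for every row $a$ of $T'$ and every such pair. Hence the row belonging to the pair $i,j$ vanishes in the other columns among the first $D$. Take the rows belonging to $(1,2),\dots,(D-1,D)$ together with an arbitrary row $a$. Their minor in the first $D$ columns is $\pm(a_1+\dots+a_D)$. So $h=r_1+\dots+r_D$ satisfies $\|A'h\|\le1$. It is integral because it is congruent to $Dr_1$. $\square$

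A *basis* is a set $B$ of $n$ independent rows. Given $B$, put $D=|\det A_B|$, denote the columns of $A_B^{-1}$ by $r_j$ $(j\in B)$, and let
$$T=(t_{ij})=AA_B^{-1}.$$
Every minor of $T$, of any order, belongs to $\frac1D\mathbb Z$ and is at most $\Delta/D$ in absolute value. The lattice $A_B^{-1}\mathbb Z^n$ has $D$ classes modulo $\mathbb Z^n$. We say that row $i$ *vanishes on* $C\subseteq B$ if $t_{ij}=0$ for all $j\in C$.

**Lemma 2** *Let $\lambda$ be a function from the nonnegative integers to the positive integers. There is a set $C\subseteq B$, of size bounded in terms of $\Delta$ and $\lambda$, with the following property. Every minor of $T$ of order at most $\lambda(|C|)$ whose rows vanish on $C$ equals $0$ or $\pm1$.*

**Proof.** Let $C_0$ contain one index from each class of the vectors $r_j$ modulo $\mathbb Z^n$. Then $|C_0|\le\Delta$. Since $t_{ij}=A_ir_j$, every row of $T$ that vanishes on $C_0$ is integral.

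Suppose that $C_t\supseteq C_0$ lacks the required property. Then there is a minor of absolute value at least $2$ whose rows vanish on $C_t$ and whose column set $S_t$ has size at most $\lambda(|C_t|)$. The set $S_t$ is disjoint from $C_t$. Put $C_{t+1}=C_t\cup S_t$.

The rows chosen at each step vanish on all columns chosen earlier. After $t$ steps the chosen rows and columns therefore form a block triangular submatrix with determinant at least $2^t$ in absolute value. So the process stops after at most $\log_2\Delta$ steps. $\square$

Next we split a short integer vector into $\Delta$ parts. On the totally unimodular rows this is the decomposition of Baum and Trotter [15]. We carry it out by dependent rounding, as in [17], in order to control the other rows as well. Put
$$\eta(q)=\Delta\sqrt{2q\ln(4\Delta^2q^2)}.$$
What matters below is that $\eta(q)=o(q)$.

**Lemma 3** *Let $d\in\mathbb Z^n$ satisfy $\|Ad\|\le\Delta$, and put $S=\{j\in B:A_jd\ne0\}$. Let $R\supseteq B$ be a set of rows such that the submatrix of $T$ with rows $R$ and columns $S$ is totally unimodular. Suppose that*
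$$V=\{x: A_ix=0\text{ for all }i\in R\text{ with }A_id=0\}$$
*has dimension at most $q$, where $q\ge1$. Then $d=w_1+\dots+w_\Delta$, where each $w_t$ lies in $A_B^{-1}\mathbb Z^n$ and*
$$A_iw_t\in\{0,\mathrm{sign}(A_id)\}\quad(i\in R),\qquad \|Aw_t\|\le1+\Delta\eta(q).\tag{1}$$

**Proof.** For $x\in V$ consider the polytope
$$Q(x)=\{x'\in V:\lfloor A_ix\rfloor\le A_ix'\le\lceil A_ix\rceil\ \ (i\in R)\}.$$
On $V$ the coordinates $A_jx'$ with $j\in B\setminus S$ are zero. In the remaining coordinates, $Q(x)$ is given by a totally unimodular system with integral right-hand side. So $A_Rw$ is integral at every vertex $w$ of $Q(x)$. We claim that some vertex satisfies $\|A(w-x)\|\le\eta(q)$.

Start a random walk at $x$. If the current point is not a vertex, the rows of $R$ that take integer values there have rank less than $n$. Choose a circuit $h$ on which they all vanish. The line through the current point in direction $h$ meets $Q(x)$ in a segment with that point in its interior. Move to one of the two ends, with probabilities that make the expected displacement zero.

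Each step raises the rank of the rows of $R$ that take integer values, so a vertex $w$ is reached in at most $q$ steps. A step has the form $\theta h$ with $|\theta|\le1$, because $A_jh$ is a nonzero integer for some $j\in B$. By (a), it changes each row of $A$ by at most $\Delta$. Azuma's inequality gives, for each $i$,
$$\Pr\big(|A_i(w-x)|>\eta(q)\big)\le2\exp\Big(-\frac{\eta(q)^2}{2q\Delta^2}\Big)=\frac1{2\Delta^2q^2}.$$
By (b) and (c), the rows of $A$ have at most $\Delta^2q^2$ nonzero restrictions to $V$ up to sign. The claim follows.

Put $d_\Delta=d$. For $t=\Delta,\dots,2$, let $w_t$ be the vertex given by the claim for $x=d_t/t$, and put $d_{t-1}=d_t-w_t$. Finally, let $w_1=d_1$. By induction, for $i\in R$ the number $A_id_t$ is an integer between $0$ and $t\cdot\mathrm{sign}(A_id)$. This gives the first part of (1). The second part follows from
$$\frac{\|Ad_\Delta\|}{\Delta}\le1,\qquad \frac{\|Ad_{t-1}\|}{t-1}\le\frac{\|Ad_t\|}{t}+\eta(q),\qquad \|Aw_t\|\le\frac{\|Ad_t\|}{t}+\eta(q).\qquad\square$$

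From here until the end of Theorem 8, the system $Ax\le b$ has degeneracy at most $k$. Put $\gamma=5\Delta^2(k+\Delta^2)$.

**Lemma 4** *Let $v\in M$ and $s=b-Av$. Let $B$ be a basis with $|B\setminus I(v)|<\Delta^2$ and $Ds\in\mathbb Z^m$. For an integer $K\ge1$ put*
$$N(K)=B\cup\{i: s_i\le K\}.$$
*Then each column of $T$ has at most $\gamma K$ nonzero entries in the rows $N(K)$.*

**Proof.** Fix $j\in B$. If $t_{ij}\ne0$, the line $v+\theta r_j$ meets the hyperplane $A_ix=b_i$ at $\theta=(Ds_i)/(Dt_{ij})$. For $s_i\le K$ this ratio takes at most $2\Delta(\Delta K+1)\le4\Delta^2K$ values.

At least $n-\Delta^2$ hyperplanes from $B\setminus\{j\}$ contain the whole line. Hence at most $k+\Delta^2$ further hyperplanes pass through any one of its points. This leaves at most $4\Delta^2K(k+\Delta^2)$ nonzero entries in rows with $s_i\le K$. The rows of $B$ contribute at most one more. $\square$

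We now show that an optimal vertex of $M_Z$ becomes optimal for the linear program once a bounded number of right-hand sides are lowered, each by less than $\Delta$.

**Theorem 5** *There is a computable function $f_0$ with the following property. Let $A$ be $\Delta$-modular, let $Ax\le b$ have degeneracy at most $k$, and let a vertex $z$ of $M_Z$ maximize $cx$ over $M_Z$. Then there is a set $X$ of at most $f_0(\Delta,k)$ rows, each with $b_i-A_iz<\Delta$, such that*
$$cx\le0\quad\text{whenever}\quad A_ix\le0\ \text{ for all } i\in I(z)\cup X.\tag{2}$$

**Proof.** Translate so that $z=0$, and hence $b\ge0$. Extend a maximal independent subset of $I(z)$ to a basis $B$. Lemma 1 gives
$$|B\setminus I(z)|<\Delta^2,\qquad |I(z)\setminus B|<k+\Delta^2.$$
So Lemma 4 applies with $v=0$ and $s=b$.

We first fix the parameters as functions of an integer $\sigma\ge0$. Let $K$ be the least positive integer with
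$$\Delta+\Delta^2\eta(\gamma K\sigma+1)\le K.\tag{3}$$
It exists because $\eta(q)=o(q)$. Put
$$q=\gamma K\sigma+1,\qquad \nu=\Delta\big(\Delta(2\Delta K+1)^q\big)^{\Delta},\qquad \lambda(\sigma)=(1+\gamma\Delta)^{\nu}(q+k+\Delta^2).$$
Apply Lemma 2 with this function $\lambda$ to obtain a set $C$, and from now on take $\sigma=|C|$. All these numbers are bounded by a computable function of $\Delta$ and $k$.

Let $R$ consist of $B$ and all rows that vanish on $C$, and let $E=N(K)\setminus R$. The rows are thus divided into three groups.

- In the rows $R$, any set of at most $\lambda(\sigma)$ columns of $T$ forms a totally unimodular matrix. This follows from Lemma 2, since the rows of $T$ in $B$ are unit vectors.
- The set $E$ has at most $\gamma K\sigma=q-1$ rows, by Lemma 4.
- Every row outside $R\cup E$ has $b_i>K$.

Put $X_1=\{i\in E:b_i<\Delta\}$. Suppose that $X_j$ has been defined and that (2) fails for $X=X_j$. Let $W_j=B\cup I(z)\cup X_j$. By (a) there is a $W_j$-circuit $d^j$ with
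$$cd^j>0,\qquad A_id^j\le0\quad(i\in I(z)\cup X_j).$$
Put
$$X_{j+1}=X_j\cup\{i: b_i<\Delta,\ A_id^j>0\}.$$

Write $m_j=|X_j|+k+\Delta^2$. The vector $A_Bd^j$ has at most $|W_j\setminus B|+1\le m_j$ nonzero coordinates. Lemma 4, applied to $N(\Delta)$, gives $m_{j+1}\le(1+\gamma\Delta)m_j$. Therefore $m_j\le\lambda(\sigma)$ for $j\le\nu$, and it suffices to show that (2) holds for some $X_j$ with $j\le\nu$.

Suppose not, so that $d^1,\dots,d^\nu$ are all defined. By construction:

(i) if $b_i=0$, or if $i\in E$ and $b_i<\Delta$, then $A_id^j\le0$ for all $j$;

(ii) if $b_i<\Delta$, then $A_id^j>0$ for at most one $j$.

Since $K\ge\Delta$, we have $W_j\subseteq N(K)\subseteq R\cup E$. Thus at least $n-1-|E|\ge n-q$ independent rows of $R$ vanish on $d^j$. Lemma 3 applies and gives
$$d^j=w^j_1+\dots+w^j_\Delta .$$
By (1) and (3), every part satisfies $\|Aw^j_t\|\le K/\Delta$.

The *type* of $d^j$ is the list, for $t=1,\dots,\Delta$, of the class of $w^j_t$ modulo $\mathbb Z^n$ and the vector $A_Ew^j_t$. The entries of this vector belong to $\frac1D\mathbb Z$ and are at most $K$ in absolute value. So there are at most $\nu/\Delta$ types, and some $\Delta$ of the circuits have the same type. Renumber these as $d^1,\dots,d^\Delta$. Reading upper indices modulo $\Delta$, define
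$$h^l=w_1^{l+1}+w_2^{l+2}+\dots+w_\Delta^{l+\Delta}\qquad(l=1,\dots,\Delta).$$
Each $h^l$ contains exactly one part of each of these circuits. Since the types agree, $h^l$ is congruent to $d^1$ modulo $\mathbb Z^n$, so it is integral. For the same reason $A_Eh^l=A_Ed^1$.

We check that $h^l\in M$.

- Let $i\in E$. Then $A_ih^l=A_id^1\le\Delta$. If $b_i<\Delta$, this number is nonpositive by (i).
- Let $i\in R$. By (1), $A_ih^l$ is at most the number of $j\le\Delta$ with $A_id^j>0$. This number is always at most $\Delta$. It is at most $1$ if $b_i<\Delta$, by (ii), and it is $0$ if $b_i=0$, by (i).
- Let $i\notin R\cup E$. Then $A_ih^l\le K<b_i$.

So every $h^l$ is an integer point of $M$. But $\sum_l ch^l=\sum_{j\le\Delta}cd^j>0$, which contradicts the optimality of $z=0$. $\square$

The next theorem is the counterpart of Theorem 2 and Corollary 4 of [1].

**Theorem 6** *There is a computable function $f$ with the following property. Let $A$ be $\Delta$-modular, let $Ax\le b$ have degeneracy at most $k$, and let $M_Z\neq\emptyset$. If a vertex $u$ maximizes $cx$ over $M$, then some vertex $z$ of $M_Z$ maximizes $cx$ over $M_Z$ and satisfies*
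$$\|A(u-z)\|\le f(\Delta,k),\qquad |I(u)\setminus I(z)|\le f(\Delta,k).$$
*In particular, $u$ and $z$ lie on a common face of $M$ of dimension at most $f(\Delta,k)$.*

**Proof.** We may assume that $u$ is the only maximizer over $M$ and that $ch\ne0$ for every circuit $h$. Indeed, $c$ is the limit of a sequence of objectives with these two properties. Since $M_Z$ has finitely many vertices, one vertex serves for infinitely many of these objectives, and it is then optimal for $c$.

Let $z$ be an optimal vertex of $M_Z$. Translate so that $z=0$, and take $X$ from Theorem 5. Put
$$X^+=\{i\in X:A_iu>0\},\qquad \varphi(x)=\sum_{i\in X^+}A_ix.$$
Since $A_iu\le b_i<\Delta$ for $i\in X$, we have $\varphi(u)\le\Delta|X|$.

Write $u=\sum_l\mu_lh_l$ as a positive combination of circuits, as in (a) with $W$ the set of all rows. Each point $u-\mu_lh_l$ lies in $M$, so $ch_l>0$. Also $A_ih_l\le0$ for $i\in I(z)\cup(X\setminus X^+)$. By (2), $A_ih_l\ge1$ for some $i\in X^+$, and hence $\varphi(h_l)\ge1$. It follows that $\sum_l\mu_l\le\varphi(u)$, and therefore
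$$\|Au\|\le\Delta^2|X|.$$

For the second bound consider
$$Q=\{x\in M:\ A_ix\ge0\ \ (i\in I(u)\cup X^+),\quad A_ix\le0\ \ (i\in X\setminus X^+)\}.$$
This is a polytope, because $A_{I(u)}$ has rank $n$. It contains $0$ and has $u$ as a vertex. On $Q$ we have $\varphi\ge0$. We also have $cx\ge0$ there, because $c$ is a nonnegative combination of the rows in $I(u)$.

Suppose that $x\in Q$ and $\varphi(x)=0$. Then $x$ lies in the cone in (2), and so do the circuits in its decomposition (a). The objective $c$ is negative on each of these circuits, while $cx\ge0$. Thus $x=0$, and $0$ is the only minimizer of $\varphi$ over $Q$.

Follow a path along edges of $Q$ from $u$ to $0$ on which $\varphi$ strictly decreases. At a vertex of $Q$ the value of $\varphi$ is a fraction with denominator at most $\Delta$. Each edge therefore lowers $\varphi$ by at least $1/\Delta^2$, and the path has at most $\Delta^3|X|$ edges.

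For a vertex $v$ of the path put $\rho(v)=|I(u)\setminus I(v)|$. Every inequality of $Q$ that is tight at $v$ has its row in $I(v)\cup I(u)\cup X$. This set has at most $n+k+\rho(v)+|X|$ elements, and at least $n-1$ of them are constant along the next edge. Hence the next vertex $v'$ satisfies
$$\rho(v')\le2\rho(v)+k+|X|+1.$$
Since $\rho(u)=0$, we obtain $\rho(z)\le2^{\Delta^3|X|}(k+|X|+1)$. Finally, the equations in $I(u)\cap I(z)$ define a face of $M$ that contains $u$ and $z$ and has dimension at most $\rho(z)$. $\square$

We take $f$ to have positive integer values. In place of Theorem 1 of [1] we get a bound on the width that does not depend on $n$.

**Corollary 7** *Let $A$ be $\Delta$-modular and let $Ax\le b$ have degeneracy at most $k$. If $M_Z=\emptyset$, then some row $i$ satisfies $b_i-f(\Delta,k)<A_ix\le b_i$ for all $x\in M$.*

**Proof.** The inequalities of a basis have an integer solution. Add the other inequalities one at a time. Let $M'$ be the last polyhedron in this sequence that contains an integer point, and let $i$ be the next row. The system defining $M'$ is $\Delta$-modular and has degeneracy at most $k$.

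We have $A_ix\ge b_i+1$ on $M'_Z$. Since $M'$ and $M'_Z$ have the same recession cone, $A_ix$ attains its minimum over $M'$ at a vertex. By Theorem 6 with $c=-A_i$, this minimum is at least $b_i+1-f(\Delta,k)$. $\square$

Theorem 6 already gives a polynomial algorithm for fixed $\Delta$ and $k$, since one can search all faces of bounded dimension through $u$. We now show that a single face, found greedily, is enough. This makes the degree of the polynomial independent of $\Delta$ and $k$.

**Theorem 8** *There are a computable function $g$ and a deterministic algorithm with the following property. Given $\Delta$, $k$, a rational $c$, and a system $Ax\le b$ of degeneracy at most $k$ with $\Delta$-modular $A$, the algorithm solves*
$$\max\{cx: Ax\le b,\ x\in\mathbb Z^n\}$$
*in time $g(\Delta,k)$ times a fixed polynomial in the input size.*

**Proof.** Solve the linear relaxation. If it is infeasible, we are done. If it is unbounded, the integer program is unbounded or infeasible, and running the algorithm with $c=0$ decides which. So assume that we have an optimal vertex $u$ and a basis $B\subseteq I(u)$ with $c=\sum_{j\in B}\pi_jA_j$ and $\pi\ge0$.

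Put $s=b-Au$ and substitute $x=u-\sum_jy_jr_j$. The problem becomes
$$\min\Big\{\pi y:\ y\in\mathbb Z^B_{\ge0},\ \ \sum_jy_jr_j\equiv u\pmod{\mathbb Z^n},\ \ -T_iy\le s_i\ \ (i\notin B)\Big\}.\tag{4}$$
Let $p=f(\Delta,k)^2$. By Theorem 6, if (4) is feasible, it has an optimal solution $y^*$ with $\sum_jy^*_j\le p$.

Put $K=\Delta p$ and $\delta=\gamma K$, and apply Lemma 4 with $v=u$. For $j\in B$, the set
$$N_j=\{i\in N(K):t_{ij}\ne0\}$$
has at most $\delta$ elements, and $N_j\cap B=\{j\}$. The inequalities outside $N(K)$ hold for every $y\ge0$ with $\sum_jy_j\le p$.

Take $C$ from Lemma 2 with $\lambda\equiv1$. The proof of that lemma finds it in polynomial time. Put
$$Y_0=(I(u)\setminus B)\cup\bigcup_{j\in C}N_j.$$
A row $i\in N(K)\setminus(Y_0\cup B)$ vanishes on $C$, so its entries in $T$ are $0$ and $\pm1$. Its slack $s_i=b_i-T_ib_B$ is then a positive integer. Thus
$$|t_{ij}|\le1\le s_i\qquad\big(i\in N(K)\setminus(Y_0\cup B),\ j\in B\big).\tag{5}$$

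For $t=0,1,\dots,p\delta$ construct $Y_{t+1}$ from $Y_t$ as follows.

1. Call columns $j,j'$ equivalent if $r_j\equiv r_{j'}\pmod{\mathbb Z^n}$ and the two columns of $T$ agree in all rows of $Y_t$.
2. Scan each equivalence class in order of nondecreasing $\pi_j$. Select $j$ if $N_j\setminus Y_t$ is disjoint from the corresponding sets of the columns already selected in that class. Stop scanning the class once $p\delta$ of its columns have been selected.
3. Let $Y_{t+1}$ be the union of $Y_t$ and the sets $N_j$ of all selected columns.

There are at most $\Delta(2\Delta+1)^{|Y_t|}$ classes in round $t$. So the size of $J=B\cap Y_{p\delta+1}$ is bounded by a computable function of $\Delta$ and $k$. Note also that $j\in B\cap Y_t$ implies $N_j\subseteq Y_t$.

We claim that, if (4) is feasible, it has an optimal solution with support in $J$ and coordinate sum at most $p$. Let $U$ be the union of the sets $N_j$ with $y^*_j>0$. Since $|U|\le p\delta$, there is a $t\le p\delta$ with $U\cap Y_{t+1}=U\cap Y_t$.

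Consider $j\notin Y_t$ with $y^*_j>0$. The set $N_j\setminus Y_t$ contains $j$ and is disjoint from $Y_{t+1}$. So $j$ was not selected in round $t$, although its set meets that of no selected column. The scan of its class must have stopped before reaching it. Hence this class contains $p\delta$ selected columns $j'$, all with $\pi_{j'}\le\pi_j$.

Regard $y^*$ as a sum of at most $p$ unit vectors. One at a time, replace each unit vector whose index $j$ is outside $Y_t$ by the unit vector of a selected column $j'$ equivalent to $j$. Choose these columns so that their sets $N_{j'}\setminus Y_t$ are pairwise disjoint. This is possible because the earlier replacements occupy at most $(p-1)\delta$ rows outside $Y_t$, and each such row excludes at most one of the $p\delta$ candidates.

The resulting vector $y$ has support in $J$ and the same coordinate sum as $y^*$, and $\pi y\le\pi y^*$. It satisfies the congruence in (4), and $T_iy=T_iy^*$ for $i\in Y_t$. A row of $N(K)\setminus(Y_t\cup B)$ is zero on the unit vectors that were kept and is nonzero on at most one replacement. So it is satisfied by (5). The rows outside $N(K)$ hold automatically. This proves the claim.

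The algorithm tests all nonnegative integer vectors with support in $J$ and coordinate sum at most $p$. It returns the best feasible one, or reports that the program is infeasible. The number of tests depends only on $\Delta$ and $k$. $\square$

The face in Theorem 6 cannot be small. Let $\Delta\ge3$. Let $p_i/q_i$ run through the reduced fractions strictly between $1/\Delta$ and $1$ with denominator at most $\Delta$, each taken $k+1$ times. Maximize $-x-\sum_iy_i$ subject to
$$-\Delta x\le-1,\qquad -y_i\le0,\qquad q_ix-y_i\le p_i.$$
The nonzero maximal minors are $\pm\Delta$ and $\pm q_i$. Both inequalities containing $y_i$ are tight only when $x=p_i/q_i$, so the degeneracy is at most $k$.

The unique linear optimum is $x=1/\Delta$, $y=0$. The unique integer optimum is $x=1$, $y_i=q_i-p_i$. No inequality is tight at both, so their smallest common face is the whole polyhedron. Its dimension is of order $(k+1)\Delta^2$, and it equals $k+2$ when $\Delta=3$. Thus, unlike the bimodular case, no bound in terms of $\Delta$ alone is possible.

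The degeneracy cannot be dropped from Theorem 8 either. The proof uses a congruence to simulate a cardinality constraint, a device mentioned in [16].

**Proposition 9** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no computable $g$ such that all $\Delta$-modular integer programs can be solved in time $g(\Delta)$ times a fixed polynomial in the input size.*

**Proof.** Take a graph with $\ell$ edges and at least $r$ vertices. Maximize $\sum_ey_e-(\ell+1)\sum_vx_v$ over the integer solutions of
$$0\le x_v\le1,\qquad 0\le y_e\le x_v\quad(v\in e),\qquad \sum_vx_v-(r+1)t=r.$$
The inequalities form a totally unimodular system, and $t$ occurs only in the equation. So all maximal minors are $0$ or $\pm(r+1)$. An optimal solution chooses exactly $r$ vertices spanning as many edges as possible. It therefore decides whether the graph has a clique of size $r$, and this problem is $\mathrm W[1]$-hard with parameter $r$. $\square$

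Our bounds on $f$ and $g$ are towers of exponentials, far above the lower bound in the example. Also, Lemma 4 uses the bound on the degeneracy at points outside $M$. We do not know whether Theorems 6 and 8 remain true when it is assumed only at the vertices of $M$.
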